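# The exact worst-case gain region for continuous-time distributed optimization of smooth convex costs on unbalanced graphs

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed optimization problem, $N$ agents with private costs $f_i:\mathbb R^n\to\mathbb R$ exchange information with their neighbors in order to solve

$$\min_{w\in\mathbb R^n} f(w)=\sum_{i=1}^N f_i(w). \tag{1}$$

Continuous-time Lagrangian methods can diverge on directed graphs, so their gains have to be matched to the costs and the network.

Gharesifard and Cortés [1] solved (1) for smooth convex costs on balanced digraphs, with agents transmitting auxiliary states. The algorithm of Kia et al. [2] avoids this transmission, and was shown to converge on balanced digraphs for strongly convex local costs. Li and Ding [3] extended it to unbalanced digraphs. Their theorem still assumes strongly convex local costs, but its gain condition involves only the Lipschitz constant of the gradients and the algebraic connectivity. The passivity-based conditions in [4] use the convexity constants instead. Other work estimates the left eigenvector of the Laplacian [5], replaces constant gains by adaptive ones [6, 7], or gives sufficient conditions for a related flow when the total cost is strongly convex [8]. For discrete-time methods with strongly convex costs, worst-case rates are studied in [9, 10]. To our knowledge, the largest gain region that the two constants used in [3] can guarantee has not been determined.

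We find this region in closed form. Inside it, the algorithm of [3] converges for all convex costs with Lipschitz gradients whose sum has a minimizer, even if the strongly connected graph varies in time. Outside it, convergence fails for some fixed graph and some quadratic costs with the same two constants, in every dimension $n\ge4$. The admissible Lipschitz constant is more than 28 times that allowed by [3]. The proof uses the multiplier inequality of Zames and Falb [11] and a continuation argument in the manner of Megretski and Rantzer [12], and it separates consensus from disagreement as in [9]. The new ingredients are an explicit noncausal multiplier and a seven-agent network on which the resulting bound is attained.

**Methodology.** Let $a_{il}(t)\ge0$ be the weight with which agent $i$ receives the state of agent $l$. The Laplacian of the graph $\mathcal G(t)$ is given by $(\mathcal Ly)_i=\sum_l a_{il}(y_i-y_l)$. If the graph is strongly connected, there is a unique positive vector $\xi$ with $\xi^{\rm T}\mathcal L=0$ and $\xi^{\rm T}1_N=1$. Put $\Xi={\rm diag}(\xi)$. Then $\bar{\mathcal L}=\Xi\mathcal L+\mathcal L^{\rm T}\Xi$ is the Laplacian of a connected undirected graph, and $\lambda_2(\bar{\mathcal L})$ denotes its smallest positive eigenvalue.

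**Assumption 1.** Each $f_i$ is convex and differentiable, and $\nabla f_i$ is globally Lipschitz with constant $\bar K>0$. The set $W^\star$ of minimizers of $f$ is nonempty. We write $f^\star=\min f$.

**Assumption 2.** The weights are bounded and measurable in $t$. There is $\lambda>0$ such that, for every $t$, $\mathcal G(t)$ is strongly connected and $\lambda_2(\bar{\mathcal L}(t))\ge\lambda$.

A fixed strongly connected graph satisfies Assumption 2 with $\lambda=\lambda_2(\bar{\mathcal L})$. With $\tilde f(x)=\sum_if_i(x_i)$ and gains $\alpha,\beta,\gamma>0$, the algorithm of [3] is

$$\dot x=-\gamma\nabla\tilde f(x)-\alpha(\Xi\mathcal L\otimes I_n)x-v,\qquad \dot v=\alpha\beta(\Xi\mathcal L\otimes I_n)x,\qquad \sum_iv_i(0)=0. \tag{2}$$

On a varying graph, it uses the current $\Xi(t)$. Define

$$r=\frac{\alpha\lambda}{2\beta},\qquad \kappa=\frac{\gamma\bar K}{\beta}.$$

The function $(1+\tau)(1-\tau^3)$ decreases from $259/256$ to $0$ on $[3/4,1]$. For $r\ge1$ we can therefore define $\tau\in(3/4,1)$ and $\Psi=\Psi(r)$ by

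$$r=\frac1{(1+\tau)(1-\tau^3)},\qquad \Psi(r)=\frac{1+\tau+2\tau^2}{\tau(1-\tau^3)}. \tag{3}$$

The ratio $\Psi/r=\tau^{-1}+2+3\tau+2\tau^2$ increases with $\tau$, so $6.7r<\Psi(r)<8r$. We will show that the exact gain region is

$$r\ge1,\qquad \kappa<\Psi(r). \tag{4}$$

Fix $w^\star\in W^\star$, and let $x^\star=1_N\otimes w^\star$ and $v^\star=-\gamma\nabla\tilde f(x^\star)$. Set $\rho=x-x^\star$ and $\eta=(v-v^\star)/\beta$, and take $\beta t$ as the new time. Then (2) becomes the case $d=0$ of

$$\dot\rho=-\nabla F(\rho)-d-L(t)\rho-\eta,\qquad \dot\eta=L(t)\rho,\qquad \eta(0)=\Pi\eta(0), \tag{5}$$

where $L=(\alpha/\beta)\Xi\mathcal L\otimes I_n$, $\Pi=(I_N-1_N1_N^{\rm T}/N)\otimes I_n$, and

$$F(\rho)=\frac\gamma\beta\left[\tilde f(x^\star+\rho)-\tilde f(x^\star)-\nabla\tilde f(x^\star)^{\rm T}\rho\right].$$

The lemmas below hold in any Euclidean space with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and orthogonal projection $\Pi$. They use only (4) and the following properties.

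- **(H1)** $L$ is measurable, $|L(t)|\le\ell$, $L=\Pi L\Pi$, and $\langle\rho,L(t)\rho\rangle\ge r|\Pi\rho|^2$.
- **(H2)** $F$ is convex, $\nabla F$ is $\kappa$-Lipschitz, $F(0)=0$, and $\nabla F(0)=0$.

For locally integrable $d$, solutions of (5) are unique, exist for all $t\ge0$, and satisfy $\eta=\Pi\eta$. We write $X=(\rho,\eta)$, $J=I-\Pi$ and $\mathrm j=\sqrt{-1}$. The norm of $L^2(0,T)$ is $\|\cdot\|_T$. The letter $C$ denotes constants that do not depend on the solution or on $T$.

**Lemma 1.** Let $\dot\rho=-g-L\rho-\eta$ and $\dot\eta=L\rho$, with $\eta=\Pi\eta$ and $g$ locally square integrable. Then, for every $T>0$,

$$\sup_{t\le T}|(\Pi\rho,\eta)|+\|(\Pi\rho,\eta)\|_T\le C\big(|X(0)|+\|\Pi g\|_T\big).$$

*Proof.* Put $e=\Pi\rho$ and $y=e+\eta$. Then $\dot e=-Le+e-y-\Pi g$ and $\dot y=e-y-\Pi g$. When $g=0$, the condition $r\ge1$ gives

$$\tfrac12\tfrac{\rm d}{{\rm d}t}(|e|^2+|y|^2)=-\langle e,Le\rangle+|e|^2-|y|^2\le-|y|^2.$$

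Also,

$$\tfrac{\rm d}{{\rm d}t}\langle e,y\rangle=|e|^2-|y|^2-\langle Le,y\rangle\ge\tfrac12|e|^2-(1+\ell^2/2)|y|^2.$$

Hence, for general $g$, the positive definite form $V=\frac12|e|^2+\frac12|y|^2-\langle e,y\rangle/(2+\ell^2)$ satisfies $\dot V\le-cV+C|\Pi g|^2$ for some $c>0$. Integration proves the claim. ∎

The next lemma constructs the multiplier. We use $\hat k(\omega)=\int k(t)e^{-\mathrm j\omega t}{\rm d}t$ and put $M_0(\omega)=\mathrm j\omega/(\mathrm j\omega-1)$.

**Lemma 2.** For each $r\ge1$ there is a bounded, exponentially decaying function $k:\mathbb R\to[0,\infty)$ with $\int k<1$ such that $M=1-\hat k$ satisfies, for all real $\omega$,

$$\omega^2\,{\rm Re}\,M+\Psi\omega\,{\rm Im}\,M\ge0, \tag{6a}$$

$$|M-M_0|^2\le\frac4\Psi\,(r-{\rm Re}\,M_0)\,{\rm Re}\,M. \tag{6b}$$

*Proof.* Let

$$P=(1+\tau)(1+\tau^2),\qquad \zeta=1-\frac1P,\qquad \sigma=\frac{1-\tau}{1+\tau},\qquad R_*=\Psi\zeta\sigma .$$

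Then $0<\sigma<1/7$, $0.63<\zeta<3/4$ and $\Psi>6$. Moreover,

$$\zeta\sigma=\frac{\tau(1-\tau^3)}{(1+\tau)P},\qquad R_*=\frac{1+\tau+2\tau^2}{(1+\tau)P}.$$

These expressions give

$$2R_*=1+\sigma^2+2\zeta\sigma,\qquad R_*^2+\zeta(1-\zeta)\sigma^2=1-\zeta,\qquad \frac{4rR_*}{\Psi}=(1-\zeta)(1-\sigma^2). \tag{7}$$

Indeed, the first identity reduces to $(1+\tau^2)^2+\tau(1-\tau^3)=1+\tau+2\tau^2$. The second reduces to $(1+\tau+2\tau^2)^2+\tau(1-\tau)(1-\tau^3)=(1+\tau)^2P$. The third follows from (3) and $1-\sigma^2=4\tau/(1+\tau)^2$.

Define

$$b=\frac1{(\Psi-1)\zeta^2},\qquad S(z)=\sigma+b(\zeta-z),\qquad R(z)=\Psi zS(z)+(1-z/\zeta)^2. \tag{8}$$

The quadratic $R$ has leading coefficient $-b$, with $R(0)=1$ and $R(\zeta)=R_*$. By (7),

$$R(z)=1-c_1z-bz^2,\qquad c_1=\frac{1-\sigma^2}{2\zeta}-\sigma-b\zeta .$$

Determine $A,B$ from $A+B=c_1+b/2$ and $A-B=\sigma+b\zeta$, and set

$$k(t)=Ae^{t}\quad(t<0),\qquad k(t)=(B+bt/2)e^{-t}\quad(t\ge0).$$

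We have $A>B$ and

$$2\zeta B=\frac{1-\sigma^2}2-2\sigma\zeta-\frac{2-1/(2\zeta)}{\Psi-1}\ge\frac{24}{49}-\frac3{14}-\frac4{15}>0,$$

so $k\ge0$. Its transform is $\hat k=A/(1-\mathrm j\omega)+B/(1+\mathrm j\omega)+b/[2(1+\mathrm j\omega)^2]$. With $z=1/(1+\omega^2)$, it follows that

$$M=R(z)-\mathrm j\omega zS(z),\qquad M_0=1-z-\mathrm j\omega z .$$

In particular, $1-\int k=R(1)=1-(1-\sigma^2)/(2\zeta)+\sigma-b(1-\zeta)$. The bounds on $\sigma,\zeta,\Psi$ yield

$$0<1-\frac1{1.26}-\frac{0.37}{5(0.63)^2}\le R(1)\le1-\frac{32}{49}+\frac17<\frac12<\frac{4r}\Psi. \tag{9}$$

Thus $\int k<1$. By (8), the left side of (6a) equals $\omega^2(1-z/\zeta)^2$, which proves (6a).

Since $\omega^2z^2=z(1-z)$, inequality (6b) follows if

$$D(z)=\frac4\Psi R\,(r-1+z)-(R-1+z)^2-z(1-z)(S-1)^2$$

is nonnegative on $[0,1]$. The terms in $z^4$ cancel, so $\deg D\le3$. Substituting $S=R/(\Psi z)+O((z-\zeta)^2)$ gives $D(z)=R(z)Q(R(z),z)+O((z-\zeta)^2)$ near $\zeta$, where

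$$Q(u,z)=\frac{4r}\Psi-u\Big(1+\frac{1-z}{\Psi^2z}\Big)-\frac{1-z}u+2(1-z)\Big(1-\frac1\Psi\Big).$$

At $(u,z)=(R_*,\zeta)$, the identities (7) and $1/\Psi=\zeta\sigma/R_*$ give

$$\begin{aligned}
R_*Q&=(1-\zeta)\big[(1-\sigma^2)-2+(1+\sigma^2)\big]=0,\\
R_*^2\,\partial_uQ&=1-\zeta-R_*^2-\zeta(1-\zeta)\sigma^2=0,\\
R_*\,\partial_zQ&=\sigma^2+1-2R_*+2\zeta\sigma=0.
\end{aligned}$$

Consequently, $D$ is $(z-\zeta)^2$ times an affine function. Finally, $D(0)=4(r-1)/\Psi\ge0$, and $D(1)=R(1)(4r/\Psi-R(1))>0$ by (9). The affine factor is therefore nonnegative on $[0,1]$. ∎

Let $\mathcal Mu=u-k*u$. We denote the inner product and norm of $L^2(\mathbb R)$ by $(\cdot,\cdot)_2$ and $\|\cdot\|$. Note that $\|\mathcal Mu\|\le2\|u\|$ and ${\rm Re}\,M\ge1-\int k>0$. Part (i) of the next lemma is a form of the Zames–Falb inequality, whose short proof we include.

**Lemma 3.** (i) Let $\Phi$ satisfy (H2) with a constant $\kappa_1<\Psi$. Let $\rho\in L^2(\mathbb R)$ and $h=\nabla\Phi(\rho)$. Then

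$$(h,\mathcal M(\rho-h/\Psi))_2\ge(1/\kappa_1-1/\Psi)\big(1-\textstyle\int k\big)\|h\|^2 .$$

(ii) Let $\rho,\eta\in H^1(\mathbb R)$, $\eta=\Pi\eta$, and $g=-(\dot\rho+\dot\eta+\eta)$. Then

$$(g,\mathcal M(\rho-g/\Psi))_2\le r\|\Pi\rho\|^2-(\rho,\dot\eta)_2 .$$

*Proof.* (i) A convex function with $\kappa_1$-Lipschitz gradient satisfies [13, Theorem 2.1.5]

$$\Phi(y')\ge\Phi(y)+\langle\nabla\Phi(y),y'-y\rangle+\frac1{2\kappa_1}|\nabla\Phi(y')-\nabla\Phi(y)|^2 .$$

Put $u=\rho-h/\kappa_1$. Adding this inequality for the pairs $(\rho(t),0)$ and $(0,\rho(t))$ gives $(h,u)_2\ge0$.

Next take $y=\rho(t)$ and $y'=\rho(t-s)$, and integrate in $t$. The integrals of $\Phi$ are finite and cancel, leaving $(h,u-u(\cdot-s))_2\ge0$. Hence

$$(h,\mathcal Mu)_2=\big(1-\textstyle\int k\big)(h,u)_2+\displaystyle\int k(s)\,(h,u-u(\cdot-s))_2\,{\rm d}s\ge0.$$

The claim now follows from $(h,\mathcal Mh)_2\ge(1-\int k)\|h\|^2$.

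(ii) Apply Plancherel's theorem to the right side minus the left side, and treat the ranges of $J$ and $\Pi$ separately.

On the range of $J$ we have $\hat g=-\mathrm j\omega\hat\rho$. The integrand is $(\omega\,{\rm Im}\,M+\omega^2{\rm Re}\,M/\Psi)|\hat\rho|^2$, which is nonnegative by (6a).

On the range of $\Pi$ we have $\mathrm j\omega\hat\eta=-\overline{M_0}(\hat g+\mathrm j\omega\hat\rho)$. Since ${\rm Re}(\mathrm j\omega\overline{M_0})=-{\rm Re}\,M_0$, the integrand, in orthonormal coordinates, is

$$(r-{\rm Re}\,M_0)|\hat\rho|^2-{\rm Re}\big[(M-M_0)\hat g^*\hat\rho\big]+\frac{{\rm Re}\,M}\Psi|\hat g|^2 .$$

This is nonnegative by (6b). ∎

Lemma 3 applies only to square integrable trajectories. To remove this restriction, we regularize $F$ and derive a bound that is independent of the regularization.

**Lemma 4.** Let $c>0$ and $|d(t)|\le\delta e^{-ct}$. Every solution of (5) satisfies, with $h=\nabla F(\rho)$,

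$$\sup_{t\ge0}|X(t)|^2+\int_0^\infty\big(|h|^2+|\Pi\rho|^2+|\eta|^2+\langle\rho,h\rangle\big){\rm d}t\le C\big(|X(0)|^2+\delta^2\big), \tag{10}$$

where $C$ depends only on $r,\kappa,\ell,c$. Moreover, $X(t)\to(\rho_\infty,0)$ for some $\rho_\infty$ with $\Pi\rho_\infty=0$ and $\nabla F(\rho_\infty)=0$.

*Proof.* Fix $\kappa_1\in(\kappa,\Psi)$. For $\theta\in[0,1]$ and small $\varepsilon\in(0,\kappa_1-\kappa]$, replace $F$ in (5) by $\Phi=\theta F+\frac\varepsilon2|\cdot|^2$. In Steps 1–3, $h$ denotes $\nabla\Phi(\rho)$, so that $\varepsilon|\rho|\le|h|\le\kappa_1|\rho|$.

*Step 1: an a priori bound.* Let $d$ be any input in $L^2(0,\infty)$, and suppose that $\rho\in L^2(0,\infty)$. By Lemma 1 and (5), $X\in H^1(0,\infty)$. Extend it to $t<0$ by $X(t)=\max\{1+t,0\}X(0)$.

On the whole line, put $h=\nabla\Phi(\rho)$, $g=-(\dot\rho+\dot\eta+\eta)$ and $d=g-h$. This agrees with the given input for $t>0$. For $t<0$, $d$ is supported in $[-1,0]$ and bounded by $C|X(0)|$.

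For $t>0$, (H1) gives $\langle\rho,\dot\eta\rangle\ge r|\Pi\rho|^2$. Thus the right side in Lemma 3(ii) is at most $C|X(0)|^2$. The left side equals

$$(h,\mathcal M(\rho-h/\Psi))_2+(d,\mathcal M\rho)_2-\frac1\Psi\big[(h,\mathcal Md)_2+(d,\mathcal Mh)_2+(d,\mathcal Md)_2\big].$$

Lemma 3(i) and Young's inequality yield

$$\|h\|^2\le C\big(|X(0)|^2+\|d\|^2+|(d,\mathcal M\rho)_2|\big), \tag{11}$$

with $C$ independent of $\theta$ and $\varepsilon$. Since $|(d,\mathcal M\rho)_2|\le2\|d\|\|h\|/\varepsilon$, we also obtain

$$\|\rho\|_{L^2(0,\infty)}\le C_\varepsilon\big(|X(0)|+\|d\|_{L^2(0,\infty)}\big), \tag{12}$$

with $C_\varepsilon$ independent of $\theta$.

*Step 2: continuation.* Call $\theta$ admissible if $\rho\in L^2(0,\infty)$ for every initial state and every $d\in L^2(0,\infty)$.

The value $\theta=0$ is admissible for small $\varepsilon$. Indeed, Lemma 1 with $g=\varepsilon\rho+d$ bounds $\|\Pi\rho\|_T$ uniformly in $T$, and $J\dot\rho=-\varepsilon J\rho-Jd$.

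Suppose that $\theta$ is admissible and $|\theta'-\theta|\kappa C_\varepsilon\le1/2$. A solution for $\theta'$ coincides on $[0,T]$ with the solution for $\theta$ whose input is $d+(\theta'-\theta)\nabla F(\rho)$ on $[0,T]$ and zero afterwards. By (12),

$$\|\rho\|_T\le C_\varepsilon(|X(0)|+\|d\|_T)+\tfrac12\|\rho\|_T .$$

Hence $\theta'$ is admissible. After finitely many such steps, $\theta=1$ is admissible.

*Step 3: removal of $\varepsilon$.* Take $\theta=1$ and $|d(t)|\le\delta e^{-ct}$, and put $m_0=|X(0)|+\delta$. The extended input vanishes for $t<-1$ and is bounded by $Cm_0e^{-ct}$ for $t\ge-1$. Lemma 1, the equation $J\dot\rho=-J(h+d)$ and the Cauchy–Schwarz inequality give

$$|\rho(t)|\le C(m_0+\|h\|)(1+|t|^{1/2}),\qquad t\in\mathbb R. \tag{13}$$

Because $k$ decays exponentially, $\mathcal M\rho$ obeys a bound of the same form. Thus $|(d,\mathcal M\rho)_2|\le Cm_0(m_0+\|h\|)$, and (11) gives $\|h\|\le Cm_0$. Lemma 1 then bounds the supremum and the $L^2$ norm of $(\Pi\rho,\eta)$ by $Cm_0$. Furthermore,

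$$\tfrac12\tfrac{\rm d}{{\rm d}t}|J\rho|^2+\langle\rho,h\rangle=\langle\Pi\rho,h\rangle-\langle J\rho,d\rangle .$$

By (13) and the preceding bounds, the right side has $L^1$ norm at most $Cm_0^2$. As $\langle\rho,h\rangle\ge0$, (10) holds for the regularized system with $C$ independent of $\varepsilon$. By Gronwall's inequality, the regularized solutions converge to the solution of (5) uniformly on bounded intervals as $\varepsilon\to0$. This proves (10).

*Step 4: convergence.* By (10), $X$ is bounded, and hence Lipschitz in time. The square integrable Lipschitz functions $h$, $\Pi\rho$ and $\eta$ therefore tend to zero. Choose $t_l\to\infty$ with $\rho(t_l)\to\rho_\infty$. Then $\Pi\rho_\infty=0$ and $\nabla F(\rho_\infty)=0$, so $F(\rho_\infty)=0$.

The function $F(\rho_\infty+\cdot)$ satisfies (H2), and $(\rho-\rho_\infty,\eta)$ solves the corresponding system (5). Applying (10) from time $t_l$ gives $\sup_{t\ge t_l}|X(t)-(\rho_\infty,0)|\to0$. ∎

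**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (4) hold. Then every solution of (2) has the following properties.

(a) All $x_i(t)$ converge to a common minimizer of $f$, and $v(t)\to v^\star$.

(b) For each $i$, $\int_0^\infty(f(x_i(t))-f^\star)\,{\rm d}t<\infty$. In particular, $f\big(\frac1T\int_0^Tx_i\,{\rm d}t\big)-f^\star=O(1/T)$.

(c) If $f(w)-f^\star\ge c_f\,{\rm dist}(w,W^\star)^2$ on a neighborhood of $W^\star$ for some $c_f>0$, then the convergence is exponential. This applies whenever $f$ is strongly convex.

*Proof.* By Lemma 4, $v\to v^\star$ and $x\to1_N\otimes w_\infty$, where $\nabla f_i(w_\infty)=\nabla f_i(w^\star)$ for all $i$. Hence $\nabla f(w_\infty)=0$, which proves (a).

Let $\rho^i=1_N\otimes(x_i-w^\star)$, so that $|\rho^i-\rho|\le C|\Pi\rho|$. Smoothness and the inequality $F(\rho)\le\langle\rho,h\rangle$ give

$$\frac\gamma\beta\big(f(x_i)-f^\star\big)=F(\rho^i)\le\langle\rho,h\rangle+C(|h|^2+|\Pi\rho|^2). \tag{14}$$

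Part (b) follows from (10) and Jensen's inequality.

For (c), note that $1_N\otimes(w-w^\star)$ minimizes $F$ for every $w\in W^\star$. Thus $v^\star$, $\eta$ and $\Pi\rho$ do not depend on the choice of $w^\star$. In the rescaled time, let

$$E(t)=\min_{w\in W^\star}|x(t)-1_N\otimes w|^2+|\eta(t)|^2 .$$

By (a) and the growth condition, $E\le C(f(x_1)-f^\star+|\Pi\rho|^2+|\eta|^2)$ for large $t$. Apply (10) and (14) from time $t$, with $w^\star$ attaining the minimum in $E(t)$. For large $t$, we obtain

$$\int_t^\infty E(s)\,{\rm d}s\le CE(t),\qquad \sup_{s\ge t}|X(s)-X(\infty)|^2\le CE(t).$$

The first inequality makes $\int_t^\infty E$ decay exponentially. Integrating the second over $[t,t+1]$ gives $|X(t+1)-X(\infty)|^2\le C\int_t^\infty E$. ∎

Since $\Psi(r)>6.7r$, a simple rule that ensures (4) is

$$\alpha\lambda\ge\max\{2\beta,\ 0.3\gamma\bar K\}.$$

The same analysis applies when $\xi$ is unknown and is estimated as in [5]. On a fixed graph, let agent $i$ hold row $i$ of a matrix $Y\in\mathbb R^{N\times N}$, and consider

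$$\dot x_i=-\frac{\gamma\nabla f_i(x_i)}{Y_{ii}}-\alpha\sum_la_{il}(x_i-x_l)-v_i,\qquad \dot v_i=\alpha\beta\sum_la_{il}(x_i-x_l),\qquad \dot Y=-\mathcal LY, \tag{15}$$

with $v(0)=0$ and $Y(0)=I_N$.

**Corollary 1.** Let Assumption 1 hold, and let the graph be fixed and strongly connected. If (4) holds with $r=\alpha\lambda_2(\Xi^{-1}\bar{\mathcal L})/(2\beta)$ and $\kappa=\gamma\bar K/(\beta\min_i\xi_i)$, then all $x_i$ in (15) converge to a common minimizer of $f$.

*Proof.* The diagonal entries of $Y=e^{-\mathcal Lt}$ are positive and tend exponentially to $\xi_i$. Use the inner product $\sum_i\xi_ix_i^{\rm T}x_i'$ and take gradients with respect to it. Keep $F$ as before, and put

$$\Pi=(I_N-1_N\xi^{\rm T})\otimes I_n,\qquad L=(\alpha/\beta)\mathcal L\otimes I_n,\qquad v_i^\star=-\gamma\nabla f_i(w^\star)/\xi_i .$$

Then (H1) and (H2) hold, and (15) takes the form (5) with $d_i=(\gamma/\beta)(Y_{ii}^{-1}-\xi_i^{-1})\nabla f_i(x_i)$. Hence $|d(t)|\le Ce^{-ct}(1+|\rho(t)|)$ for some $c>0$.

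Apply (10) from time $t_0$, with $d$ set to zero after time $T$. Then $m_T=\sup_{[t_0,T]}|X|$ satisfies $m_T\le C|X(t_0)|+Ce^{-ct_0}(1+m_T)$. For large $t_0$, this bounds $m_T$ uniformly in $T$. Therefore $d$ decays exponentially, and Lemma 4 gives convergence as in Theorem 1(a). ∎

**Worst-case validation.** We now construct networks showing that no point can be added to region (4).

**Theorem 2.** Let $n\ge4$, and let $\alpha,\beta,\gamma,\lambda,\bar K>0$ violate (4). There are a fixed strongly connected weighted digraph with $\lambda_2(\bar{\mathcal L})=\lambda$, quadratic costs satisfying Assumption 1, and a solution of (2) for which $x(t)$ does not converge. When $r\ge1$, seven agents suffice.

If $r<1$, or if $r\ge1$ and $\kappa>\Psi(r)$, all local costs can be taken strongly convex. In these two cases, such a counterexample also exists on a graph with weights in $\{0,1\}$, with $\alpha$ rescaled to give the same $r$.

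*Proof.* We work with (5) and $d=0$, and use costs $f_i(w)=\frac\beta{2\gamma}w^{\rm T}H_iw$ with $0\preceq H_i\preceq\kappa I$. Thus we can take $x^\star=v^\star=0$. It suffices to treat $n=4$, since further coordinates can be given separate quadratic terms and started at zero.

Consider a ring in which agent $i\in\mathbb Z_N$ receives from $i\pm1$ with weights $a_\pm>0$. Here $\Xi=I_N/N$. Let $\varphi=2\pi/N$ and $\chi_i=e^{\mathrm j\varphi i}$. Then $\chi$ is an eigenvector of $(\alpha/\beta)\Xi\mathcal L$ with eigenvalue

$$\mu=\frac\alpha{\beta N}\big[(a_++a_-)(1-\cos\varphi)-\mathrm j(a_+-a_-)\sin\varphi\big],$$

and ${\rm Re}\,\mu=\alpha\lambda_2(\bar{\mathcal L})/(2\beta)$. Every $\mu$ with ${\rm Re}\,\mu=r$ and $|{\rm Im}\,\mu|<r\cot(\pi/N)$ is obtained in this way.

*Case $r<1$.* Take $H_i=mI$ with $0<m<\min\{\kappa,1-r\}$. The mode $\chi$ has characteristic equation $s^2+(m+\mu)s+\mu=0$. Dividing by $\mu$ and applying Rouché's theorem shows that one root tends to $-1$ as $|{\rm Im}\,\mu|\to\infty$. The real part of the other root then tends to $1-r-m>0$. A sufficiently large ring therefore has an unbounded solution. It satisfies $\sum_iv_i=0$ because $\sum_i\chi_i=0$.

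*Case $r\ge1$ and $\kappa\ge\Psi(r)$.* Put

$$\omega=(\tau+\tau^2+\tau^3)^{-1/2},\qquad \mu_*=r\Big(1-\frac{\mathrm j}{\tau\omega}\Big).$$

Since $1/(\tau\omega)=(1+\tau+\tau^{-1})^{1/2}<2<\cot(\pi/7)$, a ring of seven agents realizes $\mu_*$. For $m\ge0$ and complex $\mu$, define $Z_0=m+\mathrm j\omega$ and $Z_1=Z_0+(1-\mathrm j/\omega)\mu$. We seek $p\in(0,1)$ and $\kappa'>0$ such that

$$\frac p{Z_0}+\frac{1-p}{Z_1}=-\frac1{\kappa'} . \tag{16}$$

At $(m,\mu)=(0,\mu_*)$, (3) gives

$$Z_1=-\frac\tau{1-\tau^3}\Big(1+\frac{\mathrm j}{\tau\omega}\Big),\qquad \frac1{Z_1}=-\frac{1-\tau^3}{(1+\tau)^2}\Big(1-\frac{\mathrm j}{\tau\omega}\Big).$$

Thus (16) holds with

$$p=\frac{1-\tau^3}{1+\tau+2\tau^2},\qquad 1-p=\frac{\tau(1+\tau)^2}{1+\tau+2\tau^2},\qquad \kappa'=\Psi(r).$$

Near $(0,\mu_*)$ we have ${\rm Im}(1/Z_0)<0<{\rm Im}(1/Z_1)$. The imaginary part of (16) therefore determines $p\in(0,1)$ continuously in $(m,\mu)$, and the real part then determines $\kappa'$ continuously. Hence $m+\kappa'\le\kappa$ holds at $(0,\mu_*)$, and it holds at all nearby points if $\kappa>\Psi(r)$.

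Let $U_i$ be the planar rotation through the angle $\varphi i$, and let $u=(1,-\mathrm j)^{\rm T}$, so that $U_iu=\chi_iu$. Define

$$G_i=\begin{bmatrix}\sqrt p\,I_2\\ \sqrt{1-p}\,U_i\end{bmatrix},\qquad H_i=mI_4+\kappa'G_iG_i^{\rm T},\qquad q_i=\begin{bmatrix}\sqrt p\,u/Z_0\\ \sqrt{1-p}\,\chi_iu/Z_1\end{bmatrix}.$$

Since $G_i^{\rm T}G_i=I_2$, the eigenvalues of $H_i$ are $m$ and $m+\kappa'$. By (16), $G_i^{\rm T}q_i=-u/\kappa'$, and so $H_iq_i=mq_i-G_iu$. The operator $L$ annihilates the upper blocks of $q$ and multiplies the lower blocks by $\mu$. Consequently,

$$\mathrm j\omega q_i+(1-\mathrm j/\omega)(Lq)_i+H_iq_i=0\qquad\text{for all }i.$$

It follows that

$$\rho(t)={\rm Re}\big(e^{\mathrm j\omega t}q\big),\qquad \eta(t)={\rm Re}\big(e^{\mathrm j\omega t}Lq/(\mathrm j\omega)\big)$$

solves (5), with $\eta=\Pi\eta$ and with $\rho$ periodic and nonconstant. If $\kappa>\Psi(r)$, we can take $m>0$, which makes every local cost strongly convex.

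*Unit weights.* When $r<1$ or $\kappa>\Psi(r)$, the constructions persist under small changes of ${\rm Im}\,\mu$. It is therefore enough to find unweighted circulant graphs for which $\chi$ attains $\lambda_2(\bar{\mathcal L})$ and the ratios ${\rm Im}\,\mu/{\rm Re}\,\mu$ are dense in $\mathbb R$.

Let agent $i$ receive from $i+s$ for all $s\ne0$ with $-\nu<s\le\nu$, where $N>2\nu$. The eigenvalue of $\mathcal L$ at the angle $\phi\in\varphi\mathbb Z$ is

$$\sum_{-\nu<s\le\nu}(1-e^{\mathrm js\phi})=2\nu-\sin(\nu\phi)\cot(\phi/2)-\mathrm j\sin(\nu\phi).$$

Its real part is even in $\phi$, increases on $[0,\pi/\nu]$, and is at least $2\nu(1-1/\pi)$ on $[\pi/\nu,\pi]$. Fix $c>0$, take $N=\lfloor c\nu^2\rfloor$, and let $\nu\to\infty$. At $\phi=\varphi$, the real part is asymptotic to $\varphi^2\nu^3/3$ and tends to zero. Hence $\chi$ attains $\lambda_2(\bar{\mathcal L})$ for large $\nu$, and ${\rm Im}\,\mu/{\rm Re}\,\mu\to-3c/(2\pi)$. Reversing all edges changes the sign of this ratio, which completes the proof. ∎

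We finally compare (4) with the earlier conditions that use no convexity constant. In our variables, [3, Theorem 1] requires some $\delta>0$ with

$$\delta+1>2\kappa,\qquad r>\frac{17(\delta+1)^2}{4(2\delta+1)} .$$

This forces $r>\frac{17}4\max\{1,\kappa\}$, whereas (4) admits every $r\ge1$ and $\kappa\le6.7r$. For balanced graphs and $\gamma=\beta$, the rule in [2, Theorem 1 and Remark 2] requires some $\phi>0$ with $\phi+1>4\kappa$ and $r>4(\phi+1)^2/(9\phi)$. Both results assume strongly convex local costs. Table 1 lists the values given by these formulas.

**Table 1** Infimum of the admissible normalized coupling gain $r$

| $\kappa$ | Li and Ding [3] | Kia et al. [2] | Exact condition (4) |
|---|---|---|---|
| 1 | 5.67 | 2.37 | 1 |
| 6 | 26.6 | 11.1 | 1 |
| 100 | 426 | 178 | 12.6 |

**Conclusion.** For $n\ge4$, algorithm (2) converges for all convex costs and all networks satisfying Assumptions 1 and 2 if and only if $\alpha\lambda\ge2\beta$ and $\gamma\bar K<\beta\Psi(\alpha\lambda/(2\beta))$. Sufficiency holds in every dimension, with an $O(1/T)$ ergodic rate and with exponential convergence under quadratic growth. Assuming a fixed graph and strongly convex local costs of unspecified modulus can affect only the boundary $\kappa=\Psi(r)$. The result is a worst-case statement, and a particular graph or a known convexity constant may permit further gains.
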